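# Over large alphabets, Haar random codes become asymptotically optimal at the Johnson radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest possible disturbance of a quantum code that encodes $k\ge1$ qudits of dimension $q$ into $n$ qudits and approximately corrects $t$ errors, where $(n-k)/4<t<(n-k)/2$. No exact code exists in this range. We show that every code, degenerate or not, has disturbance $\Omega(q^{-(n-k-2t)})$. For fixed $n$, Haar random codes match this up to a factor $O(\log q)$.

We then fix $r=k/n$ and $\tau=t/n$, let $n\to\infty$, and determine the optimal exponent of the disturbance up to an additive term that vanishes as $q\to\infty$. In this sense, Haar random codes are optimal if and only if $\tau$ is at least the Johnson radius $1-\sqrt{(1+r)/2}$. Below that radius we construct codes with exponentially smaller disturbance. For general codes, the sharp lower bound assumes $\tau<(3-\sqrt5)/2$. This range contains the Johnson radius at every rate, and it is no restriction when $r\ge\sqrt5-2$.

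## 1 Introduction

The quantum Singleton bound limits an exact code with $k$ message qudits and $n$ physical qudits to $(n-k)/4$ errors. Crépeau, Gottesman, and Smith [CGS05] discovered that approximate codes over large alphabets can tolerate about twice as many, and Bergamaschi, Golowich, and Gunn [BGG24] achieved this at every rate. Ma, Tan, and Wright [MTW25] then showed that the phenomenon is generic. A Haar random $K$-dimensional subspace of $\mathbb C^N$ approximately corrects $m$ Pauli errors when $Km\ll N$, provided $K$ is not tiny.

The ratio $Km/N$ plays two roles in their theorem. It locates the threshold at which error correction stops, and far below that threshold it controls how accurately the message is recovered. The first role comes from counting dimensions. The second has no such explanation, since it comes from chance overlaps between random vectors, and a better code might avoid those overlaps. Below the Singleton bound a better code can indeed avoid them completely. We ask what happens above it.

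> *Once exact correction is impossible, is the disturbance of a Haar random code the best possible?*

We find that Haar random codes always have the optimal dependence on the alphabet size $q$. For long codes there is also a combinatorial factor $\binom nt$ hidden in $m$, and this factor can sometimes be reduced.

To see why, take two random sets $S,T$ of $t$ qudits. An error on $S$ can be confused with an error on $T$ only if $S\cup T$ carries information about the message. Roughly speaking, no-cloning forces this when $|S\cup T|>(n-k)/2$, whereas a good code can prevent it for smaller unions. This suggests that the optimal disturbance is
$$\frac{Km}{N}\cdot\Pr\Big[\,|S\cup T|>\frac{n-k}{2}\Big].$$
Our main theorem confirms this formula on the exponential scale, for large $q$ and in the range stated in the abstract. The probability stops being exponentially small exactly at the Johnson radius of a code with relative distance $(1-r)/2$.

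Two problems remain open. We do not determine the exponent exactly for any fixed $q$, so our results do not decide the conjecture of [MTW25] that degeneracy cannot beat the Hamming threshold. Also, for $\tau\ge(3-\sqrt5)/2\approx0.382$, which arises only at rates below $\sqrt5-2\approx0.236$, our sharp lower bound covers only approximately nondegenerate codes.

### 1.1 Approximate correction of local errors

We use the definitions of [MTW25], specialized to local errors. Let $\mathcal B_s$ be the set of $n$-qudit Pauli matrices of weight at most $s$, with one representative for each class of matrices that differ by a phase. Put $m_s=|\mathcal B_s|$, $m=m_t$, $K=q^k$, and $N=q^n$.

**Definition 1.1 (Disturbance).** An $(n,k)_q$ *code* is an isometry $V:\mathbb C^K\to(\mathbb C^q)^{\otimes n}$, with encoding channel $\mathsf{Enc}(\rho)=V\rho V^\dagger$. Its *disturbance* $\varepsilon_t(V)$ is the least $\varepsilon$ for which some channel $\mathsf{Dec}$ satisfies
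$$\tfrac12\|\mathsf{Dec}\circ\mathcal N\circ\mathsf{Enc}-\mathrm{id}\|_\diamond\le\varepsilon$$
for all channels $\mathcal N$ with Kraus operators in $\operatorname{span}\mathcal B_t$.

**Definition 1.2 (Approximate nondegeneracy).** The code is *$\delta$-approximately nondegenerate* if the $N\times Km$ matrix with columns $EV|j\rangle$, for $E\in\mathcal B_t$ and $j\in[K]$, has $Km$ singular values in $[1-\delta,1+\delta]$.

Throughout, we write
$$M=\binom nt,\qquad \beta=\frac{Kq^{2t}}N=q^{-(n-k-2t)}.$$
Since $M(q^2-1)^t\le m\le Mq^{2t}$, we have
$$(1-q^{-2})^t\,M\beta\le Km/N\le M\beta.\tag{1}$$

### 1.2 Our contributions

#### 1.2.1 The Johnson radius

Let $h$ be the binary entropy function. If $S,T$ are independent uniform subsets of $[n]$ of size $t=\lfloor\tau n\rfloor$, where $\tau<1/2$, then
$$\Pr[\,|S\cup T|=t+a\,]=\frac1M\binom ta\binom{n-t}a=2^{-n\Gamma(a/n)+o(n)},\tag{2}$$
where
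$$\Gamma(\alpha)=h(\tau)-\tau\, h\Big(\frac\alpha\tau\Big)-(1-\tau)\,h\Big(\frac\alpha{1-\tau}\Big).$$
On $[0,\tau]$ the function $\Gamma$ is continuous and strictly convex, with minimum $0$ at $\alpha=\tau(1-\tau)$. For $(1-r)/4<\tau<(1-r)/2$, define
$$\alpha^*=\max\Big\{\tau(1-\tau),\ \frac{1-r}2-\tau\Big\},\qquad g(r,\tau)=\Gamma(\alpha^*).$$
Then $g(r,\tau)=0$ if and only if $\tau$ is at least the *Johnson radius*
$$\tau_J(r)=1-\sqrt{(1+r)/2}.$$
This radius lies strictly between $(1-r)/4$ and $(1-r)/2$, and it is always below $0.3$.

#### 1.2.2 Main results

Our first theorem is not asymptotic.

**Theorem 1.3 (The cost of violating the Singleton bound).** Let $q\ge2$, $k\ge1$, and $(n-k)/4<t<(n-k)/2$. Every $(n,k)_q$ code satisfies
$$\varepsilon_t(V)\ge\frac1{3072}\cdot q^{-(n-k-2t)}.$$

Our second theorem determines how much of the remaining factor $\binom nt$ is necessary.

**Theorem 1.4 (The optimal exponent).** Fix $0<r<1$, $(1-r)/4<\tau<(1-r)/2$, and $\eta>0$. For every $q\ge q_0(r,\tau,\eta)$ and every $n\ge n_0(r,\tau,\eta,q)$, the following hold with $k=\lfloor rn\rfloor$ and $t=\lfloor\tau n\rfloor$.

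1. Some $\frac12$-approximately nondegenerate $(n,k)_q$ code satisfies
$$\varepsilon_t(V)\le\frac{Km}N\cdot2^{-(g(r,\tau)-\eta)n}.$$
2. If $\tau<(3-\sqrt5)/2$, then every $(n,k)_q$ code satisfies
$$\varepsilon_t(V)\ge\frac{Km}N\cdot2^{-(g(r,\tau)+\eta)n}.$$
For $\frac12$-approximately nondegenerate codes, this holds without the extra assumption on $\tau$.

Both lower bounds use only the channels that completely depolarize a set of $t$ qudits. The adversary therefore needs no code-dependent operations.

#### 1.2.3 Consequences for Haar random codes

The comparison requires a two-sided estimate for Haar random codes, which we prove in Section 4.

**Proposition 1.5.** There are universal constants $c,C>0$ such that if $k\ge1$, $m\ge8$, and $Km\log N\le cN$, then with probability at least $1-3/n$ a Haar random $(n,k)_q$ code satisfies
$$\frac cn\cdot\frac{Km}N\le\varepsilon_t(V)\le C\log N\cdot\frac{Km}N.$$

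**Corollary 1.6.**

1. (Fixed length.) For fixed $n,k,t$ as in Theorem 1.3, the optimal disturbance is $q^{-(n-k-2t)+o(1)}$ as $q\to\infty$.
2. (Below the Johnson radius.) Let $(1-r)/4<\tau<\tau_J(r)$. For large $q$ and then large $n$, some code has disturbance at most $2^{-g(r,\tau)n/2}$ times that of a Haar random code, with probability at least $1-3/n$.
3. (From the Johnson radius on.) Let $\tau_J(r)\le\tau<\min\{(1-r)/2,(3-\sqrt5)/2\}$ and $\eta>0$. For large $q$ and then large $n$, no code has disturbance below $2^{-\eta n}$ times that of a Haar random code, with probability at least $1-3/n$.

*Proof.* By (1), the hypotheses of Proposition 1.5 hold in all three regimes. Combine it with Theorem 1.3 for the first item, and with Theorem 1.4 for the others. ∎

### 1.3 Related work

**Approximate quantum codes.** The approximate Singleton bound of Mamindlapally and Winter [MW23] restricts codes with $t$ above $(n-k)/2$. It gives no lower bound on the disturbance in our range. Elimelech, Albert, and Barg [EAB26a] relate approximate correction of errors and of erasures, with dimension-dependent losses. Our Corollary 2.3 is a statement of that type, and we need its particular dimension factor. Their companion paper [EAB26b] studies the decoding error of small Haar random codes numerically.

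Zabokritskiy [Zab26] bounds the Gram matrix of the error images of a code, at MDS and Hamming parameters and for radii below half the distance. He also shows that the error of the polar decoder is quadratic in the deviation from orthogonality, and we use this result. We know of no earlier lower bound for all codes that matches the disturbance of Haar random codes.

**Error exponents.** Achievable exponents for stabilizer codes on memoryless channels were obtained by Hamada [Ham02] and Barg [Bar02]. Converse bounds for error detection appear in [ABKL00]. Classically, Barg and McGregor [BM05] and Burnashev [Bur06] bound the decoding error from below by finding many neighbors of a codeword and showing that their error events overlap little. Section 3 follows this outline, with vectors in place of events. The Johnson radius is also known to govern the performance of classical codes of given distance under random errors; see [KH26]. Our construction is in the spirit of classical expurgation and the greedy Gilbert–Varshamov argument.

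**Degeneracy.** Rains [Rai99] proved that exact codes meeting the Singleton bound are nondegenerate. Grassl, Huber, and Winter [GHW22] gave robust entropic proofs of Singleton bounds. Lemma 3.1 is a version of Rains's theorem with exponentially small tails.

### 1.4 Notation

Logarithms are in base 2. Let $\Phi$ be the maximally entangled state of a reference register $R$ and the message, and put $\psi=(I\otimes V)\Phi$. We write $\langle W\rangle=\langle\psi|W|\psi\rangle$, $\rho_X$ for the marginal of $\psi$ on $X$, and $\pi=I_R/K$.

For $X\subseteq[n]$, let $X^c=[n]\setminus X$ and $d_X=q^{|X|}$, and let $\mathcal P_X$ be the set of $d_X^2$ Paulis supported in $X$. Operators are extended by the identity. With this convention, the normalized partial trace is
$$\overline{\operatorname{tr}}_XW=\operatorname{tr}_XW/d_X=\mathbb E_{P\in\mathcal P_X}P^\dagger WP.$$
The symbol $\mathbb E_Z$ denotes the average over Paulis on $R$. Spectral projectors are written $\mathbf 1[\sigma>\lambda]$.

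## 2 Codes beyond the Singleton bound disturb their messages

This section proves Theorem 1.3 and develops the identity behind both lower bounds. In Sections 2 and 3 we fix a code and a decoder with disturbance $\varepsilon$.

### 2.1 Splitting an observable between two errors

For a unitary $Z$ on $R$, let $\Delta_Z=Z-\mathsf{Dec}^\dagger(Z^{\mathsf T})$. The second term acts on the physical qudits.

**Lemma 2.1.** If $|S|\le t$, then $\mathbb E_{P\in\mathcal P_S}\|\Delta_ZP\psi\|^2\le4\varepsilon$. The same holds for $\Delta_Z^\dagger=\Delta_{Z^\dagger}$.

*Proof.* The operator $L=Z\otimes I-I\otimes Z^{\mathsf T}$ annihilates $\Phi$ and has norm at most 2. By the Kadison–Schwarz inequality,
$$\Delta_Z^\dagger\Delta_Z\le(\mathrm{id}\otimes\mathsf{Dec}^\dagger)(L^\dagger L)\le4\,(\mathrm{id}\otimes\mathsf{Dec}^\dagger)(I-|\Phi\rangle\langle\Phi|).$$
Depolarizing $S$ and then decoding gives a state within trace distance $\varepsilon$ of $\Phi$, which proves the claim. ∎

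Let $S,T$ be sets of size $t$, and put $U=S\cup T$, $A=T\setminus S$, and $C=S\cap T$. For an operator $W$ on $RU$ and a vector $\phi$, define a vector-valued function on $\mathcal P_T$ by
$$\xi_{S\to T}(W,\phi):\ P\longmapsto d_A\operatorname{tr}_A(PW)\,\phi .$$
We omit $\phi$ when $\phi=\psi$. Note that $\operatorname{tr}_A(PW)$ acts only on $RS$. Inner products of such functions are averaged over $P$.

Write $W_{xy}=\langle x|_AW|y\rangle_A$. Orthogonality of the Paulis gives, for any operator $H$,
$$\mathbb E_{P\in\mathcal P_A}\ \operatorname{tr}_A(PW)^\dagger\,H\,\operatorname{tr}_A(PW)=\frac1{d_A}\sum_{x,y}W_{xy}^\dagger HW_{xy}.\tag{3}$$
In particular,
$$\|\xi_{S\to T}(W,\phi)\|^2=d_A\,\langle\phi|\operatorname{tr}_A(W^\dagger W)|\phi\rangle.\tag{4}$$

**Lemma 2.2 (Splitting identity).** Fix $Z$. Define $y_T(P)=\Delta_Z^\dagger P\psi$ on $\mathcal P_T$ and $y'_S(P)=\Delta_ZP\psi$ on $\mathcal P_S$. Both functions have norm at most $2\sqrt\varepsilon$, and every $W$ on $RU$ satisfies
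$$\langle ZW-WZ\rangle=\langle y_T,\ \xi_{S\to T}(W)\rangle-\langle\xi_{T\to S}(W^\dagger),\ y'_S\rangle.$$

*Proof.* The norm bounds are Lemma 2.1. For $P\in\mathcal P_T$ and $P'\in\mathcal P_S$, define the operator $c_{P,P'}=d_C^{-2}\,\overline{\operatorname{tr}}_U(PWP'^\dagger)$ on $R$. Pauli expansion gives
$$\sum_{P'}c_{P,P'}P'=d_C^{-2}\,\overline{\operatorname{tr}}_A(PW),\qquad\sum_Pc_{P,P'}^\dagger P=d_C^{-2}\,\overline{\operatorname{tr}}_{S\setminus T}(P'W^\dagger),$$
and $W=\sum_{P,P'}P^\dagger c_{P,P'}P'$. Since $\mathsf{Dec}^\dagger(Z^{\mathsf T})$ commutes with operators on $R$, we have $[Z,c_{P,P'}]=[\Delta_Z,c_{P,P'}]$. Therefore
$$\langle ZW-WZ\rangle=\sum_{P,P'}\langle\Delta_Z^\dagger P\psi\,|\,c_{P,P'}P'\psi\rangle-\sum_{P,P'}\langle c_{P,P'}^\dagger P\psi\,|\,\Delta_ZP'\psi\rangle.$$
Sum over $P'$ in the first term and over $P$ in the second, and use $|\mathcal P_S|=|\mathcal P_T|=d_A^2d_C^2$. ∎

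Applying the lemma to $Z^\dagger W$ and averaging over $Z$ gives
$$\big|\langle W\rangle-\operatorname{tr}W(\pi\otimes\rho_U)\big|\le2\sqrt\varepsilon\,\Big(\|\xi_{S\to T}(W)\|+\mathbb E_Z\|\xi_{T\to S}(W^\dagger Z)\|\Big).\tag{5}$$
By (4), both norms are at most $d_A\|W\|$. This proves the following.

**Corollary 2.3.** If $t\le|U|\le2t$, then $\|\rho_{RU}-\pi\otimes\rho_U\|_1\le4\sqrt\varepsilon\,q^{|U|-t}$.

### 2.2 Proof of Theorem 1.3

We use a smoothing lemma of Datta and Renner [DR09], and include its short proof.

**Lemma 2.4.** Let $B$ be positive definite on a subsystem $X$, and let $B'$ be the positive part of $\rho_X-B$. There is a vector $\phi$ with $\|\phi\|\le1$, with marginal at most $B$ on $X$, and with $\|\phi-\psi\|^2\le2\operatorname{tr}B'$.

*Proof.* Take $\phi=G\psi$ for the contraction $G=B^{1/2}(B+B')^{-1/2}$. As $\rho_X\le B+B'$, we have $G\rho_XG^\dagger\le B$ and
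$$1-\operatorname{Re}\langle G\rangle\le\operatorname{tr}(B+B')-\operatorname{tr}B^{1/2}(B+B')^{1/2}\le\operatorname{tr}B'.\qquad∎$$

*Proof of Theorem 1.3.* Partition $[n]$ into sets $U,U',X$ of sizes $\lfloor\frac{n-k}2\rfloor+1$, $\lceil\frac{n-k}2\rceil$, and $k-1$. Both $|U|$ and $|U'|$ lie in $[t,2t]$. Write $U=S\cup T$ with $|S|=|T|=t$, and put $d=q^{|U|-t}$. Since $n-k-2t\ge1$, we have $d\le1/\beta$.

Consider the states $\sigma_S=\rho_S\otimes I/d$ and $\sigma_T=\rho_T\otimes I/d$ on $U$. Given $0\le Q\le I$ on $RU$, put $x_S=\operatorname{tr}Q(\pi\otimes\sigma_S)$, and define $x_T$ likewise. By (4),
$$\mathbb E_Z\|\xi_{T\to S}(QZ)\|\le d\sqrt{x_T}.$$

For the other term of (5), let $O=\overline{\operatorname{tr}}_S\,\mathsf{Dec}^\dagger(Z^{\mathsf T})$, a contraction on $S^c$. By Lemma 2.1,
$$\|\psi-OZ^\dagger\psi\|=\|\mathbb E_{P\in\mathcal P_S}P^\dagger\Delta_ZP\psi\|\le2\sqrt\varepsilon.$$
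The map $\phi\mapsto\xi_{S\to T}(Q,\phi)$ has norm at most $d$ and commutes with $O$. Hence
$$\|\xi_{S\to T}(Q)\|\le\mathbb E_Z\|\xi_{S\to T}(Q,Z^\dagger\psi)\|+2d\sqrt\varepsilon\le d\sqrt{x_S}+2d\sqrt\varepsilon.$$

Insert both estimates into (5), and use $2d\sqrt{\varepsilon x}\le\beta d^2x/10+10\varepsilon/\beta$ and $4\varepsilon d\le4\varepsilon/\beta$. We obtain
$$\operatorname{tr}Q(\rho_{RU}-\pi\otimes\omega)\le\frac{24\varepsilon}\beta,\qquad\text{where }\ \omega=\rho_U+\frac{\beta d^2}{10}(\sigma_S+\sigma_T).$$
The same argument gives an operator $\omega'$ on $U'$. The two values of $\beta d^2$ are $(q,q)$ if $n-k$ is odd and $(q^2,1)$ if it is even. In either case $\operatorname{tr}\omega\cdot\operatorname{tr}\omega'\le0.54\,q^2$. After adding small multiples of the identity, we may assume that $\omega,\omega'$ are invertible and that this product is at most $(3q/4)^2$.

Lemma 2.4 gives vectors $\phi,\phi'$ within distance $\sqrt{48\varepsilon/\beta}$ of $\psi$, with marginals at most $\pi\otimes\omega$ on $RU$ and $\pi\otimes\omega'$ on $RU'$, respectively. The marginal of $\omega^{-1/2}\phi$ on $RU$ is at most $I/K$, so its marginal on the complementary system $U'X$ is too. Thus
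$$\|\omega'^{1/2}\omega^{-1/2}\phi\|^2\le\frac{d_X\operatorname{tr}\omega'}K=\frac{\operatorname{tr}\omega'}q.$$
Together with the symmetric bound, this yields
$$1-2\sqrt{48\varepsilon/\beta}\le|\langle\phi|\phi'\rangle|\le\|\omega'^{1/2}\omega^{-1/2}\phi\|\cdot\|\omega^{1/2}\omega'^{-1/2}\phi'\|\le\frac34.$$
Therefore $\varepsilon\ge\beta/3072$. ∎

## 3 The contributions of different error locations add up

We now prove part 2 of Theorem 1.4.

**Intuition.** The vector $y_T$ in Lemma 2.2 does not depend on $S$. If the vectors $\xi_{S\to T}$ are nearly orthogonal for different $S$, then their contributions to $\|y_T\|^2$ add. Degeneracy could destroy this orthogonality. We show that a code with small disturbance is degenerate by a factor of at most $2^{O(n)}$, independently of $q$. This is enough for orthogonality, where there is a margin of $q^{\Omega(n)}$. The size of each contribution has no such margin, so there we choose spectral thresholds at which the degeneracy cancels.

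**Parameters.** Suppose that $\tau<(3-\sqrt5)/2$, which implies $\alpha^*<1-2\tau$. Fix
$$0<\zeta<\min\{1/4,\ r,\ 1-r-2\tau,\ \tau-\alpha^*,\ 1-2\tau-\alpha^*\},$$
and set
$$a=\lfloor(\alpha^*+\zeta)n\rfloor,\qquad u=t+a,\qquad j=\lceil\zeta n\rceil,\qquad D=\beta q^{2a}=q^{2u-(n-k)}.$$
Throughout, $q$ is large in terms of $r,\tau,\zeta$, and $n$ is large in terms of all four. Terms $o(n)$ may depend on these parameters but not on the code. We then have $j\le a\le t$, $u\le n-t$, and
$$\beta,\ 1/D,\ 1/K\ \le\ q^{-\zeta n}.\tag{6}$$
We may assume $\varepsilon\le2^n\beta$, since otherwise $\varepsilon\ge Km/N$ by (1).

For a state $\sigma$, let $\operatorname{tail}_\sigma(\lambda)=\operatorname{tr}\sigma\mathbf 1[\sigma>\lambda]$, and abbreviate $\operatorname{tail}_X=\operatorname{tail}_{\rho_X}$. The projector $\mathbf 1[\sigma>\lambda]$ is at most $\sigma/\lambda$ and has rank at most $1/\lambda$. Every projector $\Pi$ satisfies
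$$\operatorname{tr}\Pi\sigma\le\operatorname{tail}_\sigma(\lambda)+\lambda\operatorname{rank}\Pi.\tag{7}$$
Since $\psi$ is pure, $\operatorname{tail}_{RY}=\operatorname{tail}_{Y^c}$.

### 3.1 Accurate codes have nearly flat marginals

**Lemma 3.1.** Let $\kappa=2^{(50\lceil1/r\rceil+5)n}$ and $f(y)=\max\{q^{-k-y},q^{y-n}\}$. Every $Y\subseteq[n]$ satisfies
$$\operatorname{tail}_{RY}\big(\kappa f(|Y|)\big)\le2^{-4n}.$$
Moreover, $\|\rho_{RY}-\pi\otimes\rho_Y\|_1\le2^{-9n}$ when $|Y|\le t$.

*Proof.* Put $u_0=\lfloor(n-k)/2-10n/\log q\rfloor$ and $z=n-2u_0$. Then $t\le u_0\le2t$, $z\ge rn$, and $q^z/K\le q^22^{20n}$. By Corollary 2.3 and monotonicity of the trace norm,
$$\|\rho_{RY}-\pi\otimes\rho_Y\|_1\le2^{-9n}\qquad\text{whenever }|Y|\le u_0.\tag{8}$$

Partition $[n]$ into $U,U',X$ of sizes $u_0,u_0,z$. By (8) and Uhlmann's theorem, there are unit vectors $\phi,\phi'$ within distance $2^{-4.5n}$ of $\psi$ whose marginals are $\pi\otimes\rho_U$ on $RU$ and $\pi\otimes\rho_{U'}$ on $RU'$, respectively.

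Up to an isometry into $U'X$, the vector $\phi$ is $\Phi$ tensored with a purification of $\rho_U$. Conjugating $|\Phi\rangle\langle\Phi|\otimes I$ by that isometry gives a projector $\Pi$ on $RU'X$ with $\Pi\phi=\phi$ and $\operatorname{tr}_R\Pi\le I/K$. Also, the marginal of $\phi'$ on $RU'X$ is at most $d_X^2$ times its Pauli twirl over $X$, hence at most $d_X\,\pi\otimes\rho_{U'}\otimes I_X$. Thus every $0\le Q\le I$ on $U'X$ satisfies
$$|\langle\phi|Q|\phi'\rangle|^2\le\|\Pi Q\phi'\|^2\le d_X\operatorname{tr}\big[(\pi\otimes\rho_{U'}\otimes I_X)\,Q\Pi Q\big]\le\frac{d_X^2}{K^2}\,\|\overline{\operatorname{tr}}_XQ\|.$$
It follows that
$$\langle Q\rangle\le q^22^{20n}\,\|\overline{\operatorname{tr}}_XQ\|^{1/2}+2\cdot2^{-4.5n}.\tag{9}$$
By enlarging the sets, (9) also holds for $Q$ on $YX$ whenever $Y,X$ are disjoint with $|Y|\le u_0$ and $|X|\le z$.

Let $p_i$ be the maximum of $\operatorname{tail}_Y(2^{50in}/d_Y)$ over sets with $|Y|\le\min\{iz,u_0+z\}$, so $p_0=0$. A set relevant to $p_{i+1}$ splits as $Y\cup X$ with $|Y|\le\min\{iz,u_0\}$ and $|X|\le z$. Put
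$$\Pi_-=\mathbf 1[\rho_Y\le2^{50in}/d_Y],\qquad\Pi_+=\mathbf 1[\rho_{YX}>2^{50(i+1)n}/d_{YX}],\qquad Q=\Pi_-\Pi_+\Pi_-.$$
Then $\overline{\operatorname{tr}}_XQ\le2^{-50n}I$, so (9) gives $\langle Q\rangle\le3\cdot2^{-4.5n}$. Since $\|\Pi_+\psi\|^2\le2\langle Q\rangle+2\|(I-\Pi_-)\psi\|^2$, we get $p_{i+1}\le2p_i+6\cdot2^{-4.5n}$.

With $\ell=\lceil1/r\rceil$, we conclude that
$$\operatorname{tail}_Y(2^{50\ell n}/d_Y)\le p_\ell=O_r(2^{-4.5n})\qquad\text{for all }|Y|\le n-u_0.$$
If $|Y|\ge u_0$, apply this to $Y^c$ to obtain the lemma. If $|Y|<u_0$, use (8), and then (7) with $\sigma=\pi\otimes\rho_Y$, to get
$$\operatorname{tail}_{RY}\big(\kappa/(Kd_Y)\big)\le2^{-9n}+p_\ell+2^{-5n}\le2^{-4n}.\qquad∎$$

### 3.2 Choosing the thresholds

For thresholds $\mu,\nu>0$ and sets with $|U|=u$ and $|S|=t$, define
$$\Theta_U=\mathbf 1[\rho_{RU}>\mu],\qquad\Pi_S=\mathbf 1[\rho_{RS}\le\nu],\qquad e_S=\max_Z\|(I-\Pi_S)Z\psi\|,\qquad\Lambda=\frac{q^a\nu}\mu.$$
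The maximum is over all unitaries on $R$.

**Lemma 3.2.** There are $\mu,\nu$ and $s\ge2^{-o(n)}$ such that, for uniform $U$ and $S$,
$$\mathbb E_U\langle\Theta_U\rangle\ge s/2,\qquad\mathbb E_S\,e_S\le s/50,\qquad\mu\ge sq^{u-n}/4,\qquad\Lambda\le2^{o(n)}/\beta.$$

*Proof.* Let $p(x)=\mathbb E_S\operatorname{tail}_S(x/q^t)$. Then $p(1/2)\ge1/2$ by (7), and $p(N)=0$. Put
$$\ell=\lfloor\tfrac12\log n\rfloor,\qquad b=(2N)^{1/\ell}=2^{o(n)},\qquad s_0=\tfrac12,\qquad s_{i+1}=(s_i/100)^2.$$
Then $s_\ell\ge2^{-O(\sqrt n)}$. Some $i<\ell$ has $p(b^i/2)\ge s_i$ and $p(b^{i+1}/2)<s_{i+1}$. Write $x=b^i/2$, $s=s_i$, $s'=s_{i+1}$, and choose
$$\mu=\frac{sx}2\,q^{u-n},\qquad\nu=\frac{bx}{s'Kq^t}.$$
Since $x\ge1/2$ and $\Lambda=2b/(ss'\beta)$, the last two claims hold.

Because $n-u\ge t$, we can choose a uniform $t$-subset $S_0$ of $U^c$. As an operator on $U^c$, the projector $\mathbf 1[\rho_{S_0}>x/q^t]$ has rank at most $q^{n-u}/x$. By (7),
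$$\langle\Theta_U\rangle=\operatorname{tail}_{U^c}(\mu)\ge\operatorname{tail}_{S_0}(x/q^t)-s/2.$$
Averaging proves the first claim.

Finally, $I-\Pi_S$ has rank at most $1/\nu$. The second part of Lemma 3.1 and (7), applied to $\pi\otimes\rho_S$, give
$$e_S^2\le2^{-9n}+\operatorname{tail}_S(bx/q^t)+s'.$$
Hence $\mathbb E\,e_S\le\sqrt{3s'}\le s/50$. ∎

### 3.3 Orthogonality from monogamy

**Lemma 3.3.** Let $J,X,Y$ be disjoint systems. If $L$ acts on $JY$ and $B$ acts on $JX$, then
$$\|LB\|^2\le\|\operatorname{tr}_JL^\dagger L\|\cdot\|\operatorname{tr}_JBB^\dagger\|.$$

*Proof.* Put $L_i=L|i\rangle_J:Y\to JY$ and $B_i=\langle i|_JB:JX\to X$. Then $LB=\sum_iL_i\otimes B_i$. This is the product of the row with entries $I\otimes B_i$ and the column with entries $L_i\otimes I$. Their squared norms are $\|\sum_iB_iB_i^\dagger\|$ and $\|\sum_iL_i^\dagger L_i\|$. ∎

Let $S,T$ be $t$-sets whose union $U$ has size $u$. Call $W$ *admissible for $(S,T)$* if $W=O_T\Theta_UO_S$, where $O_S=\Pi_SO_S\Pi_S$ and $O_T=\Pi_TO_T\Pi_T$ are contractions on $RS$ and $RT$. Then $W^\dagger$ is admissible for $(T,S)$. Since $\operatorname{tr}_A\Theta_U\le\rho_{RS}/\mu$, equation (4) gives
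$$\|\xi_{S\to T}(W,\phi)\|^2\le q^a\langle\phi|O_S^\dagger(\operatorname{tr}_A\Theta_U)O_S|\phi\rangle\le\Lambda\|\phi\|^2.\tag{10}$$

**Lemma 3.4.** Let $W$ and $W'$ be admissible for $(S,T)$ and $(S',T)$. If $|S\setminus S'|\ge j$ and $|(S\cap S')\setminus T|\ge j$, then
$$|\langle\xi_{S\to T}(W),\ \xi_{S'\to T}(W')\rangle|\le2^{-n}\Lambda.$$

*Proof.* Call the two vectors $\xi$ and $\xi'$. Put $\gamma=2^{-2n}$, $J=S\setminus S'$, $J_0=J\cap T$, and $J_1=J\setminus T$. The hypotheses say that $|J|\ge j$ and $|J_1|\le a-j$.

*Step 1: a test that $\xi'$ passes.* Let $L=\Pi_1\Pi_2$, where
$$\Pi_1=\mathbf 1[\rho_{S'^c}>\gamma^2q^{-k-t}],\qquad\Pi_2=\mathbf 1[\rho_{(S\cup S')^c}\le\kappa f(t+|J|)].$$
Each projector moves $\psi$ by at most $\gamma$. For $\Pi_1$ this holds because $\rho_{S'^c}$ has rank at most $q^{k+t}$, and for $\Pi_2$ it is Lemma 3.1. Since $L$ acts on $S'^c$, we have $L^\dagger\xi'=\xi_{S'\to T}(W',L^\dagger\psi)$. By (10),
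$$|\langle\xi,\xi'\rangle|\le\sqrt\Lambda\,\|L\xi\|+2\gamma\Lambda.\tag{11}$$
As $\Pi_2$ does not act on $J$, we also have
$$\|\operatorname{tr}_JL^\dagger L\|\le\gamma^{-2}q^{k+t}\kappa f(t+|J|)=\gamma^{-2}\kappa\max\{q^{-|J|},\ \beta q^{|J|}\}.\tag{12}$$

*Step 2: truncating $W$.* Put
$$\Pi_3=\mathbf 1[\rho_{R(U\setminus J_1)}\le\kappa f(u-|J_1|)],\qquad B=O_T\Pi_3\Theta_U,\qquad\tilde\xi=\xi_{S\to T}(BO_S).$$
Use (4), then $O_S\rho_{RS}O_S^\dagger\le\nu I$, then $\Theta_U\le\rho_{RU}/\mu$ and Lemma 3.1. With the trace taken over $RU$, this gives
$$\|\xi-\tilde\xi\|^2\le q^a\nu\operatorname{tr}\big[(I-\Pi_3)\Theta_U\big]\le\gamma^2\Lambda.\tag{13}$$
Neither $O_T$ nor $\Pi_3$ acts on $J_1$, so
$$\|\operatorname{tr}_{J_1}BB^\dagger\|\le\frac{\kappa f(u-|J_1|)}\mu\le\frac{4\kappa}s\max\{q^{-|J_1|},\ q^{|J_1|}/D\}.\tag{14}$$

*Step 3: $\tilde\xi$ fails the test.* In $\|L\tilde\xi\|^2$, averaging over the part of $P$ on $S\cap T$ replaces $L^\dagger L$ by $H=\overline{\operatorname{tr}}_{J_0}(L^\dagger L)$.

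To average over the part on $A=T\setminus S$, introduce two fresh copies $A_1,A_2$ of $A$ in a maximally entangled state $\chi$. Let $\hat B,\hat\Theta$ denote $B,\Theta_U$ acting on $A_1$ in place of $A$. By (3) and $B=B\Theta_U$,
$$\|L\tilde\xi\|^2=q^{2a}\,\|H^{1/2}\hat B\,\hat\Theta O_S(\psi\otimes\chi)\|^2\le\|H^{1/2}\hat B\|^2\cdot\Lambda.$$
The last step uses $q^{2a}\|\hat\Theta O_S(\psi\otimes\chi)\|^2=q^a\langle O_S^\dagger(\operatorname{tr}_A\Theta_U)O_S\rangle\le\Lambda$.

Now $H$ acts on $S'^c\setminus J_0$ and $\hat B$ acts on $RSA_1$. These systems share exactly $J_1$. Also, $\operatorname{tr}_{J_1}H=q^{-|J_0|}\operatorname{tr}_JL^\dagger L$. Lemma 3.3, (12), (14), and (6) therefore give
$$\|H^{1/2}\hat B\|^2\le\frac{4\kappa^2}{s\gamma^2}\max\Big\{q^{-2|J|},\ \frac{q^{-2|J_0|}}D,\ \beta,\ q^{-2(a-|J_1|)}\Big\}\le\frac{4\kappa^2}{s\gamma^2}\,q^{-\zeta n}.$$
Since $\kappa$ does not depend on $q$, this is at most $\gamma^2$ for large $q$. With (11) and (13), we get $|\langle\xi,\xi'\rangle|\le4\gamma\Lambda\le2^{-n}\Lambda$. ∎

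### 3.4 Proof of Theorem 1.4, part 2

For each pair of $t$-sets whose union $U$ has size $u$, define the admissible operator and the score
$$W_{S,T}^Z=\Pi_TZ^\dagger\Pi_T\,\Theta_U\,\Pi_S,\qquad\sigma(S,T)=\operatorname{Re}\mathbb E_Z\langle ZW_{S,T}^Z-W_{S,T}^ZZ\rangle.$$
Removing the projectors $\Pi_S,\Pi_T$ one at a time, starting with the outermost, gives
$$\sigma(S,T)\ge\langle\Theta_U\rangle-\operatorname{tr}\Theta_U(\pi\otimes\rho_U)-2e_S-4e_T.$$
The rank of $\Theta_U$ is at most $q^{n-u}$, and $\operatorname{tail}_U=\operatorname{tail}_{RU^c}$. By (7), Lemma 3.1, and (6),
$$\operatorname{tr}\Theta_U(\pi\otimes\rho_U)\le2^{-4n}+\kappa\max\{K^{-2},D^{-1}\}\le2^{1-4n}.$$
Lemma 3.2 now shows that the average score is at least $s/4$. Scores are at most 2, so at least an $s/16$ fraction of the pairs have score at least $s/8$. Call these pairs good.

Next we select good pairs to which Lemma 3.4 applies. Let $N_0=\sum_{i\le2j}\binom ni\le2^{h(2\zeta)n+o(n)}$. Color the $t$-sets greedily with $N_0$ colors so that distinct sets of the same color have $|S\setminus S'|\ge j$. Label a pair $(S,T)$ by its two colors, the $j$ smallest elements of $S\setminus T$, and the $j$ smallest elements of $T\setminus S$. Let $\mathcal G$ be a largest class of good pairs with a common label. Then
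$$|\mathcal G|\ge\frac{s}{16N_0^4}\,M^2\Pr[\,|S\cup T|=u\,].$$

Fix $T$, and let $\deg T$ be the number of sets $S$ with $(S,T)\in\mathcal G$. Any two of them satisfy the hypotheses of Lemma 3.4. Since $\deg T\le2^n$, that lemma and (10) give, for every $Z$,
$$\Big\|\sum_{S:(S,T)\in\mathcal G}\xi_{S\to T}(W_{S,T}^Z)\Big\|^2\le2\Lambda\deg T.$$
The symmetric bound holds for fixed $S$ and the adjoint operators. Sum Lemma 2.2 over $\mathcal G$, and use $\sum_T\sqrt{\deg T}\le\sqrt{M|\mathcal G|}$ and its analogue for $S$. We obtain
$$\frac s8\,|\mathcal G|\le4\sqrt{2\varepsilon\Lambda M|\mathcal G|}.$$
By Lemma 3.2 and (2), it follows that
$$\varepsilon\ge\frac{s^2|\mathcal G|}{2048\,\Lambda M}\ge M\beta\cdot2^{-(\Gamma(\alpha^*+\zeta)+4h(2\zeta))n-o(n)}.$$
Taking $\zeta$ small and applying (1) proves the bound for $\tau<(3-\sqrt5)/2$.

This assumption on $\tau$, and the condition $\zeta<1-2\tau-\alpha^*$, were used only to find $S_0\subseteq U^c$ in Lemma 3.2. Suppose instead that $V$ is $\frac12$-approximately nondegenerate. Every operator $E$ on a $t$-set $S$ then satisfies $\|E\psi\|^2\le\frac94\operatorname{tr}(E^\dagger E)/q^t$, so $\rho_S\le\frac94q^{-t}I$. We may therefore take $i=0$ in that lemma, which gives $\mu=q^{u-n}/8$. Then (7) with $\Pi=I$ on $U^c$ gives $\langle\Theta_U\rangle\ge7/8$, with no need for $S_0$. The rest of the proof is unchanged. ∎

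## 4 Codewords that repel each other attain the lower bound

It remains to prove part 1 of Theorem 1.4 and Proposition 1.5. We draw Gaussian codewords one at a time. Each new codeword has very small variance along the low-weight Pauli shifts of the earlier ones. This suppresses the overlaps that no-cloning does not force.

We prove the estimate for Haar random codes by the same method, at the cost of a logarithmic factor, and do not quote it from [MTW25]. The last display in the proof of their Lemma 3.3 bounds $(m\log^3N/N)^{1/4}$ by its square. This leaves their qualitative conclusion intact, but it matters for exponents.

### 4.1 Two tools

The first tool is a special case of [Zab26, Lemma 4.5], applied to the decoder of [MTW25].

**Lemma 4.1.** If $V$ is $\delta$-approximately nondegenerate and $\delta<1$, then $\varepsilon_t(V)\le\delta^2$.

*Proof.* Let $X$ be the matrix of Definition 1.2, and write $(X^\dagger X)^{1/2}=I+H$, so that $\|H\|\le\delta$. Decode by applying $(X^\dagger X)^{-1/2}X^\dagger$ and discarding the error label.

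The Pauli coefficients of the Kraus operators of a noise channel form a unit vector $c$. With $J\phi=\phi\otimes c$, the decoded channel has Stinespring isometry $(I+H)J$. Since this is an isometry, $2J^\dagger HJ=-J^\dagger H^2J$. Hence $B=J^\dagger(I+H)J$ satisfies $(1-\delta^2/2)I\le B\le I$.

The decoded channel is $\rho\mapsto B\rho B$ plus a completely positive map of diamond norm $\|I-B^2\|\le\delta^2$. Its diamond distance from the identity is therefore at most $2\delta^2$. ∎

The second tool is Tropp's martingale tail bound [Tro11, Theorem 2.3]. We apply it to Hermitian dilations, reveal one Gaussian at a time, and use the Gaussian moment generating function from [Tro12, Lemma 4.3].

**Theorem 4.2 (Tropp).** Let $Y_1,\dots,Y_K$ be adapted random matrices of a common size at most $N\times N$. Suppose that, given the past, each $Y_j$ has centered jointly Gaussian entries. If $\|\sum_j\mathbb E_{j-1}Y_jY_j^\dagger\|$ and $\|\sum_j\mathbb E_{j-1}Y_j^\dagger Y_j\|$ are almost surely at most $\sigma^2$, then
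$$\Pr\Big[\Big\|\sum_jY_j\Big\|>x\Big]\le2Ne^{-x^2/2\sigma^2}.$$

### 4.2 The construction

**Proposition 4.3.** There is a universal $c>0$ with the following property. Let $t\le w\le n$ and $Km_w\log N\le cN$. Then there is a $\delta$-approximately nondegenerate $(n,k)_q$ code with $\delta\le1/3$ and
$$\delta^2=O(M\beta\log N)\cdot\Big(\Pr[\,|S\cup T|>w\,]+\sqrt{\frac{Km_w\log N}N}+\frac1K\Big).$$
Also, with probability at least $1-N^{-3}$, a Haar random code is $\delta$-approximately nondegenerate with $\delta\le1/3$ and $\delta^2=O(Km\log N/N)$.

*Proof.* For a large constant $C$ and $s\in\{t,w\}$, put
$$\lambda_s=C\sqrt{m_s\log N/N},\qquad\theta=2\sqrt K\,\lambda_w.$$
Choose $c$ so that $\theta\le1/10$ and $Km_w\le N/8$.

We construct vectors $v_1,\dots,v_K$. Let $G^{(s)}$ be the Gram matrix of the vectors $Ev_i$ constructed so far, for $E\in\mathcal B_s$, with blocks indexed by $i$. We stop if either of the following occurs:

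- a diagonal block of $G^{(s)}$ differs from $I$ by more than $\lambda_s$ in norm, for $s=t$ or $s=w$;
- the off-diagonal block part of $G^{(w)}$ has norm above $\theta/2$.

If we have not stopped before step $j$, then $\|G^{(w)}-I\|\le\theta$. Hence the nonzero eigenvalues of
$$\Omega_j=\sum_{i<j}\sum_{P\in\mathcal B_w}Pv_iv_i^\dagger P^\dagger$$
lie in $[1-\theta,1+\theta]$. Draw $v_j$ as a centered complex Gaussian vector with covariance
$$\Sigma_j=\frac{I-\Omega_j/(1+\theta)}{\operatorname{tr}\big(I-\Omega_j/(1+\theta)\big)}.$$
The denominator is at least $N/2$. Thus $\|\Sigma_j\|\le2/N$, and the restriction of $\Sigma_j$ to the range of $\Omega_j$ has norm at most $4\theta/N$.

*Off-diagonal blocks.* Let $\sim$ be a symmetric relation on $\mathcal B_s$ with maximum degree $d$. Suppose that $\langle x|\Sigma_j|x\rangle\le b\|x\|^2$ on the span of the vectors $F^\dagger Ev_i$ with $E\sim F$ and $i<j$. Let $Y_j$ have entry $\langle Ev_i|Fv_j\rangle$ in row $(i,E)$ and column $(j,F)$ when $i<j$ and $E\sim F$, and zeros elsewhere. After stopping, set $Y_j=0$.

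The earlier Gram matrix has norm at most 2. For any coefficient vector $y$, we therefore have
$$\mathbb E_{j-1}\|Y_j^\dagger y\|^2\le b\sum_F\Big\|\sum_{i<j,\,E\sim F}y_{i,E}\,Ev_i\Big\|^2\le2bd\,\|y\|^2,$$
$$\mathbb E_{j-1}\|Y_jy\|^2\le b\sum_{i<j,\,E}\Big\|\sum_{F\sim E}\overline{y_{j,F}}\,F^\dagger Ev_i\Big\|^2\le2bdK\sum_F|y_{j,F}|^2.$$
The second line uses that Paulis commute up to phases and that $\mathcal B_s$ is closed under adjoints up to phases. By Theorem 4.2, except with probability $N^{-5}$,
$$\Big\|\sum_jY_j\Big\|^2=O(bdK\log N).\tag{15}$$

We apply (15) three times.

| Pairs $E\sim F$ | $b$ | Bound on $d$ |
|---|---|---|
| all pairs in $\mathcal B_w$ | $2/N$ | $m_w$ |
| pairs in $\mathcal B_t$ with $\operatorname{wt}(E^\dagger F)\le w$ | $4\theta/N$ | $m$ |
| pairs in $\mathcal B_t$ with $\operatorname{wt}(E^\dagger F)>w$ | $2/N$ | $Mq^{2t}\Pr[\lvert S\cup T\rvert>w]$ |

In the second row, $F^\dagger Ev_i$ lies in the range of $\Omega_j$. In the third row, if $E$ is supported in a $t$-set $S$, then each neighbor of $E$ is supported in a $t$-set $T$ with $|S\cup T|>w$. For large $C$, the first row shows that the off-diagonal stopping rule is triggered with probability at most $N^{-5}$.

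*The mean of a diagonal block.* Define the linear map
$$\mathcal L(B)=[\operatorname{tr}(E^\dagger FB)]_{E,F\in\mathcal B_s}-(\operatorname{tr}B)I.$$
The conditional mean of block $j$ is $I+\mathcal L(\Sigma_j)$, and $\mathcal L(I)=0$. For $i<j$, the stopping rule gives $\|\mathcal L(v_iv_i^\dagger)\|\le2\lambda_s$. Replacing $v_i$ by $Pv_i$ conjugates this matrix by a diagonal unitary. Hence
$$\|\mathcal L(\Sigma_j)\|\le\frac2N\cdot Km_w\cdot2\lambda_s\le\frac{\lambda_s}2.$$

*The fluctuation of a diagonal block.* Condition on the past. Let $X$ have columns $Ev_j$ for $E\in\mathcal B_s$, and let $X'$ be an independent copy. Put $p=5\log N$ and
$$\Delta=\big(\mathbb E\|X^\dagger X-\mathbb EX^\dagger X\|^p\big)^{1/p}.$$
The matrices $X_\pm=(X\pm X')/\sqrt2$ are again independent copies, and $X^\dagger X-X'^\dagger X'=X_+^\dagger X_-+X_-^\dagger X_+$. Jensen's inequality gives $\Delta\le2(\mathbb E\|X^\dagger X'\|^p)^{1/p}$.

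Given $X$, the two variance computations above apply to $X^\dagger X'$ and give $\sigma^2=2m_s\|X\|^2/N$. Integrating the tail in Theorem 4.2, and using $\|\mathbb EX^\dagger X\|\le2$, we get
$$\Delta\le O\big(\sqrt{m_s\log N/N}\big)\cdot\sqrt{2+\Delta}.$$
Thus $\Delta\le\lambda_s/4$ for large $C$. By Markov's inequality, this block triggers the stopping rule with probability at most $2^{-p}=N^{-5}$.

*Conclusion.* With probability at least $1-(2K+3)N^{-5}\ge1-N^{-3}$, we never stop and all three instances of (15) hold. Then $\|G^{(t)}-I\|\le\theta$ and
$$\|G^{(t)}-I\|^2=O(M\beta\log N)\cdot\big(1/K+\theta+\Pr[\,|S\cup T|>w\,]\big).$$
Let $V_0$ have columns $v_j$. As in [MTW25], set $V=V_0(V_0^\dagger V_0)^{-1/2}$. Since $V_0^\dagger V_0$ is a principal submatrix of $G^{(t)}$, the code $V$ is $\delta$-approximately nondegenerate with $\delta=2\|G^{(t)}-I\|$.

For the Haar statement, take $w=t$ and $\Sigma_j=I/N$ throughout, and use only the first row of the table. Then $V_0$ has independent Gaussian entries, so $V$ is Haar distributed. ∎

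### 4.3 Proofs of Theorem 1.4, part 1, and Proposition 1.5

*Proof of Theorem 1.4, part 1.* Take $w=\lfloor((1-r)/2-\zeta)n\rfloor$, with $\zeta>0$ small enough that $w\ge t$. Since $m_w\le2^nq^{2w}$, we have $Km_w/N\le2^nq^{-2\zeta n}$. For large $q$ and $n$, Proposition 4.3 therefore applies, and the last two terms in its bound are at most $2^{-n}$. The first term is at least $1/M\ge2^{-n}$, because $w<2t\le n$.

Lemma 4.1 and (2) now give
$$\varepsilon_t(V)\le M\beta\cdot2^{-n\Gamma(\alpha)+o(n)},\qquad\alpha=\max\Big\{\tau(1-\tau),\ \frac{1-r}2-\tau-\zeta\Big\}.$$
Take $\zeta$ small, and then take $q$ large enough that the two sides of (1) differ by a factor of at most $2^{\eta n/3}$. ∎

*Proof of Proposition 1.5.* The upper bound follows from Proposition 4.3 and Lemma 4.1.

For the lower bound, let $V_0,V_1$ consist of two disjoint sets of $K'=\lfloor K/2\rfloor$ columns of $V$. Let $X_0,X_1$ be their matrices of shifts by $\mathcal B_t$. By Proposition 4.3, $\|X_0\|^2,\|X_1\|^2\le2$ except with probability $N^{-3}$.

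Apply a uniform error from $\mathcal B_t$, decode, and test whether the message lies in the first set. If the disturbance is $\varepsilon$, this defines $0\le Q\le I$ with
$$\operatorname{tr}(I-Q)X_0X_0^\dagger\le\varepsilon mK',\qquad\operatorname{tr}QX_1X_1^\dagger\le\varepsilon mK'.$$
In Hilbert–Schmidt norm, it follows that
$$\|X_0^\dagger X_1\|_2^2\le\big(\|X_0^\dagger(I-Q)X_1\|_2+\|X_0^\dagger QX_1\|_2\big)^2\le8\varepsilon mK'.$$

The left side equals $\operatorname{tr}V_1^\dagger BV_1$, where $B=\sum_{F\in\mathcal B_t}F^\dagger X_0X_0^\dagger F$. Condition on $V_0$ with $\|X_0\|^2\le2$. Then $\operatorname{tr}B=m^2K'$ and $\operatorname{tr}V_0^\dagger BV_0=\|X_0^\dagger X_0\|_2^2\le4mK'$. Each column of $V_1$ is uniform on the unit sphere orthogonal to $V_0$. Hence the left side has conditional mean at least $K'^2(m^2-4m)/N$.

Diagonalizing the compression of $B$ to that subspace writes the left side as a nonnegative combination of squared moduli of coordinates of uniform unit vectors. Each of these is below $1/n$ times its mean with probability at most $1/n$. Apply Markov's inequality to the total weight of such terms. It shows that the sum is at least $1/(2n)$ times its mean, except with probability $2/n$. Therefore, with probability at least $1-3/n$, the upper bound holds and
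$$\varepsilon\ge\frac{K'(m-4)}{16nN}=\Omega\Big(\frac{Km}{nN}\Big).\qquad∎$$

## References

[ABKL00] A. Ashikhmin, A. Barg, E. Knill, and S. Litsyn. Quantum error detection II: Bounds. *IEEE Transactions on Information Theory*, 46, 2000.

[Bar02] A. Barg. A low-rate bound on the reliability of a quantum discrete memoryless channel. arXiv:quant-ph/0203077, 2002.

[BGG24] T. Bergamaschi, L. Golowich, and S. Gunn. Approaching the quantum Singleton bound with approximate error correction. In *STOC*, 2024.

[BM05] A. Barg and A. McGregor. Distance distribution of binary codes and the error probability of decoding. *IEEE Transactions on Information Theory*, 51, 2005.

[Bur06] M. Burnashev. Code spectrum and reliability function: binary symmetric channel. arXiv:cs/0612032, 2006.

[CGS05] C. Crépeau, D. Gottesman, and A. Smith. Approximate quantum error-correcting codes and secret sharing schemes. In *EUROCRYPT*, 2005.

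[DR09] N. Datta and R. Renner. Smooth entropies and the quantum information spectrum. *IEEE Transactions on Information Theory*, 55, 2009.

[EAB26a] D. Elimelech, V. Albert, and A. Barg. Theory of approximate quantum error correction and the error-set model. arXiv:2607.22995, 2026.

[EAB26b] D. Elimelech, V. Albert, and A. Barg. Universal recovery in approximate quantum error correction. arXiv:2608.28962, 2026.

[GHW22] M. Grassl, F. Huber, and A. Winter. Entropic proofs of Singleton bounds for quantum error-correcting codes. *IEEE Transactions on Information Theory*, 68, 2022.

[Ham02] M. Hamada. Exponential lower bound on the highest fidelity achievable by quantum error-correcting codes. *Physical Review A*, 65, 2002.

[KH26] D. Kougang-Yombi and J. Hązła. Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance. arXiv:2604.02994, 2026.

[MTW25] F. Ma, X. Tan, and J. Wright. Haar random codes attain the quantum Hamming bound, approximately. arXiv preprint, October 2025.

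[MW23] M. Mamindlapally and A. Winter. Singleton bounds for entanglement-assisted classical and quantum error correcting codes. *IEEE Transactions on Information Theory*, 69, 2023.

[Rai99] E. Rains. Nonbinary quantum codes. *IEEE Transactions on Information Theory*, 45, 1999.

[Tro11] J. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[Zab26] A. L. Zabokritskiy (Yohananov). Pauli-ball discrepancy and stability of quantum codes. arXiv:2610.34399, 2026.
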